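# The Exact Price of an Unknown Support in Large-System Noisy Compressed Sensing – a Bayesian Analysis for Arbitrary Support Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the large-system limit, the oracle Bayesian Cramér-Rao Bound (BCRB) of compressed sensing is the same for every prior on the support. We determine what can be achieved without the oracle. The measurement matrix has independent, centered, equal-variance entries with bounded normalized fourth moments, the noise is Gaussian, and all dimensions grow proportionally. First, we prove a replica-type formula for the mutual information that holds uniformly over all joint priors of bounded average power. It assumes no independence, stationarity or concentration. For uniformly integrable power, it gives the minimum Bayesian mean square error (BMSE) outside a countable set of noise levels, along any sequence on which an associated denoising problem converges. Secondly, we specialize to generalized normal amplitudes of finite Fisher information, an arbitrary support prior of limiting density, and $\rho>1$ measurements per non-zero amplitude. Along such sequences, the oracle error is reached above a sharp SNR threshold. This threshold is finite if and only if the support can be decoded, up to a vanishing fraction of errors, from some noisy binary symmetric channel. Finally, we show that the excess of the BMSE over the BCRB is at most an explicit multiple of $\sigma^3\log^{3/2}(1/\sigma)$ per amplitude as the noise variance $\sigma^2$ vanishes. The constant is attained by uniform supports and by Markov supports with positive transition probabilities.

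## I. INTRODUCTION

Sparse estimators in compressed sensing (CS) are usually compared with an oracle that is told the support. Boyer, Couillet, Fleury and Larzabal [1] computed the large-system limit of the oracle BCRB and showed that it does not depend on the prior distribution of the support. They justified the oracle by simulations at high SNR. This leaves open how far the bound is from the best error of an estimator that must find the support, and how that distance depends on the support prior.

For deterministic amplitudes, the oracle Cramér-Rao bound is achievable when the smallest amplitude is large enough [2,3], or in fixed dimension as the noise vanishes [4]. Neither situation covers the model of [1], in which a positive fraction of the amplitudes lies below any fixed noise level.

For independent coordinates, the exact error was predicted by the replica method [5,6]. The prediction was proved in [7]–[9], with independent blocks of fixed size allowed in [8]. Its leading high-SNR term was studied in [10]. For dependent coordinates, Reeves [11] proposed using the mutual information of the full vector denoising problem in the same formula, and Truong [12] gave a replica analysis of Markov priors. The proofs we know of concern special priors, such as outputs of random multilayer networks [13,14]. In the related tensor models, general priors are treated in [15] under the hypothesis that the free energy concentrates.

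In this work we remove all structural assumptions on the prior. The results are as follows.

- Theorem 3.4 gives the mutual information for every joint prior of bounded power. Theorem 3.7 gives the BMSE under uniform integrability, along convergent subsequences and outside countably many noise levels. The replica minimization must be performed for each signal *before* averaging. The opposite order can give a wrong answer (Section V).
- In the same subsequential setting, Theorems 4.2 and 4.3 give the exact price of an unknown support and the SNR at which it vanishes. With more measurements than non-zero amplitudes, they characterize the priors for which this SNR is finite.
- Theorem 4.6 gives, for the same range of dimensions, the sharp worst-case price at high SNR.

The proof adds measurements one at a time and uses a conditional central limit theorem [16], following [7]. It chooses an interpolation path adaptively, following [17]. The new step splits an arbitrary prior, at a bounded entropy cost, into components on which the whole interpolating free energy concentrates. This step is akin to information-spectrum slicing [18]. The results concern the optimal estimator, and we make no claim about efficient algorithms.

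Section II sets up the model. Section III treats arbitrary priors, and Section IV compares the result with the oracle. Section V applies it to pulse streams.

## II. THE COMPRESSED SENSING FRAMEWORK

We observe
$$\mathbf y=\mathbf H\boldsymbol\theta+\mathbf n,\qquad \mathbf H=\boldsymbol\Psi\boldsymbol\Phi,\qquad \mathbf n\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_M), \tag{1}$$
where $\boldsymbol\theta\in\mathbb R^N$, $\boldsymbol\Psi$ and $\mathbf n$ are independent, and $\mathbf H$ is known. Put $\gamma=\sigma^{-2}$ and
$$\mathrm{BMSE}=\mathbb E\|\boldsymbol\theta-\mathbb E[\boldsymbol\theta|\mathbf y,\mathbf H]\|^2 .$$
Logarithms are natural and $\mathcal H$ denotes entropy. Section III uses only the first of the following assumptions.

- $A_1$. The basis $\boldsymbol\Phi$ is deterministic and orthogonal. The entries of $\sqrt M\boldsymbol\Psi$ are independent, with mean zero, variance one and fourth moments at most a constant $b$. Moreover, $M/N\to\delta\in(0,\infty)$.
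- $A_2$. The support $\mathcal S\subset\{1,\dots,N\}$ has any distribution such that $|\mathcal S|/N\to\kappa\in(0,1)$ in probability. We put $K=\kappa N$, $\rho=\delta/\kappa$ and $X_j=\mathbf 1\{j\in\mathcal S\}$.
- $A_3$. We have $\theta_j=X_jA_j$. The $A_j$ are i.i.d., independent of $\mathcal S$, with density $p(a)\propto e^{-|a/\alpha|^\beta}$ and $\beta>1/2$. The Fisher information $J$ of $p$ is then finite.

Let $\mathcal C(\sigma)$ be the positive root of
$$\mathcal C=\Big(J+\frac1{\sigma^2+\mathcal C/\rho}\Big)^{-1}. \tag{2}$$
For $\rho>1$, this is the asymptotic oracle BCRB per amplitude of [1, Proposition 3.7].

Our formulas reduce (1) to the denoising problem
$$\mathbf Y_s=\sqrt s\,\boldsymbol\theta+\mathbf Z,\qquad \mathbf Z\sim\mathcal N(\mathbf 0,\mathbf I_N).$$
Define the *information profile* and the *penalty* by
$$i_{\boldsymbol\theta}(s)=\frac1N\,\mathrm{KL}\big(\mathrm{law}(\mathbf Y_s|\boldsymbol\theta)\,\big\|\,\mathrm{law}(\mathbf Y_s)\big),\qquad \psi(s)=\frac\delta2\Big(\frac s\gamma-1-\log\frac s\gamma\Big).$$
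The profile is a random, continuous, nondecreasing function with mean $I(\boldsymbol\theta;\mathbf Y_s)/N$. The penalty is convex and increases on $[\gamma,\infty)$. Hence all minima over $s>0$ below are attained in $(0,\gamma]$.

## III. ASYMPTOTIC BAYESIAN PERFORMANCE FOR AN ARBITRARY PRIOR

In this section, $P$ is any law of $\boldsymbol\theta$ with $\mathbb E\|\boldsymbol\theta\|^2\le BN$. The profile and the BMSE are unchanged when $\boldsymbol\theta$ is replaced by $\boldsymbol\Phi\boldsymbol\theta$, so we take $\boldsymbol\Phi=\mathbf I$.

### A. The mutual information

In this subsection we write $\delta$ for $M/N$. This changes the minima below by a factor $1+o(1)$.

*1) Information densities:* Let $\mathbf h_\mu$ be the rows of $\mathbf H$ and $z_\mu=n_\mu/\sigma$. Let $\mathcal D_{k,r}$ consist of the first $k$ rows, their measurements, and the side observation $\mathbf Y_r$. Put
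$$e_\mu(\mathbf x)=\sqrt\gamma z_\mu\langle\mathbf h_\mu,\mathbf x-\boldsymbol\theta\rangle-\frac\gamma2\langle\mathbf h_\mu,\mathbf x-\boldsymbol\theta\rangle^2,\qquad e^r(\mathbf x)=\sqrt r\langle\mathbf Z,\mathbf x-\boldsymbol\theta\rangle-\frac r2\|\mathbf x-\boldsymbol\theta\|^2 .$$
The normalized information density between $\boldsymbol\theta$ and $\mathcal D_{k,r}$ is
$$\iota_k(r)=-\frac1N\log\int\exp\Big(e^r(\mathbf x)+\sum_{\mu\le k}e_\mu(\mathbf x)\Big)P(d\mathbf x).$$
Define
$$f_k(r)=\mathbb E[\iota_k(r)|\boldsymbol\theta],\qquad F_k(r)=\mathbb E\,\iota_k(r),\qquad m_k(r)=\tfrac1N\mathbb E\|\boldsymbol\theta-\mathbb E[\boldsymbol\theta|\mathcal D_{k,r}]\|^2 .$$
Then $f_0=i_{\boldsymbol\theta}$, $NF_M(0)=I(\boldsymbol\theta;\mathbf y|\mathbf H)$ and $Nm_M(0)=\mathrm{BMSE}$.

Since $f_k(r)$ is a normalized divergence, it is nonnegative. By data processing, it is nondecreasing in $k$ and $r$. The I-MMSE identity [19] gives $F_k'=m_k/2$. The function $m_k$ is nonincreasing and at most $\min(B,1/r)$. The Gaussian maximum-entropy bound gives
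$$\Delta_k(r):=\tfrac12\log\big(1+\gamma m_k(r)/\delta\big)-N\big(F_{k+1}(r)-F_k(r)\big)\ge0. \tag{3}$$

Suppose $\boldsymbol\theta'$ is an independent draw from the posterior given data that include $\mathbf Y_r$, with $r>0$. Then $\mathbf Z'=\mathbf Y_r-\sqrt r\boldsymbol\theta'$ is standard Gaussian, and
$$\boldsymbol\theta'-\boldsymbol\theta=\frac{\mathbf Z-\mathbf Z'}{\sqrt r},\qquad e^r(\boldsymbol\theta')=\frac{\|\mathbf Z\|^2-\|\mathbf Z'\|^2}2 . \tag{4}$$
These identities provide moment bounds that do not involve the prior.

Fix $0<\eta<1/2$ and $L\ge1$. Constants $C$ may depend on $\eta,L,\gamma,b$ and the limit of $M/N$, but not on $N$ or the prior.

*Lemma 3.1:* For $k\le M$ and $\eta\le r\le4L$, we have $\mathbb E(\iota_k(r)-f_k(r))^2\le C/N$.

**Proof** Given $\boldsymbol\theta$, apply the Efron–Stein inequality [20] to $N\iota_k(r)$, with independent blocks $\mathbf Z$ and $(\mathbf h_\mu,z_\mu)$. Then average over $\boldsymbol\theta$. By the Gaussian Poincaré inequality, the block $\mathbf Z$ contributes at most $rNm_k(r)\le N$.

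Let $\langle\cdot\rangle_\mu$ be the posterior average with row $\mu$ removed. Removing that row changes $N\iota_k(r)$ by $\log\langle e^{e_\mu}\rangle_\mu$, which lies between $\langle e_\mu\rangle_\mu$ and $z_\mu^2/2$. The removed row is independent of this posterior and of $\boldsymbol\theta$. So the mean square of the change is at most $C(1+\mathbb E\|\boldsymbol\theta'-\boldsymbol\theta\|^4/M^2)$, which is bounded by (4). ∎

*2) Splitting the prior:* The remaining fluctuations come from $\boldsymbol\theta$ and need not be small. We measure them by
$$v(P)=\sup_{k\le M,\ \eta\le r\le4L}\mathbb E|\iota_k(r)-F_k(r)| .$$
For a discrete label $W$, let $P_w$ be the prior conditioned on $W=w$. A superscript $w$ marks quantities computed with this prior.

*Lemma 3.2:* For each $\varepsilon>0$ there is a countably valued function $W$ of $\boldsymbol\theta$ such that $\mathcal H(W)\le C_{\varepsilon,B}$ and
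$$\mathbb E\,v(P_W)\le C\varepsilon+o(1),\qquad \mathbb E\sup_{0\le r\le4L}|i_{\boldsymbol\theta}(r)-F_0^W(r)|\le C\varepsilon+\eta B+o(1). \tag{5}$$
The $o(1)$ terms are uniform over priors with $\mathbb E\|\boldsymbol\theta\|^2\le BN$.

**Proof** Take a product grid in $(k/M,r)\in[0,1]\times[\eta,4L]$ that includes the corners, has mesh at most $\varepsilon$, and has a bounded number of points. Let $W$ list the integers $\lfloor f_k(r)/\varepsilon\rfloor$ at the grid points. Each is nonnegative with mean at most $(\gamma+4L)B/(2\varepsilon)$. This bounds $\mathcal H(W)$.

Writing $\mathcal D=\mathcal D_{k,r}$, we have
$$N(\iota_k(r)-\iota^W_k(r))=\log\frac{d\,\mathrm{law}(\mathcal D|W)}{d\,\mathrm{law}(\mathcal D)}(\mathcal D).$$
This variable has mean $I(W;\mathcal D)\le\mathcal H(W)$, and its negative part has mean at most one. Therefore
$$\mathbb E|f_k(r)-f_k^W(r)|\le(\mathcal H(W)+2)/N. \tag{6}$$
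Let $\Gamma$ be the maximum of $|f-f^W|$ over the grid, so that $\mathbb E\Gamma\to0$. At a grid point, $W$ determines $f$ to within $\varepsilon$, and $F^W=\mathbb E[f^W|W]$. Thus both $|f-F^W|$ and $|f^W-F^W|$ are at most $\varepsilon+\Gamma+\mathbb E[\Gamma|W]$ there.

By (3) and $m^w_k\le1/\eta$, every $F^w$ is $C$-Lipschitz in $(k/M,r)$ on the rectangle. Since $f$ and $f^W$ are monotone, both bounds extend to the whole rectangle after adding $C\varepsilon$. Lemma 3.1, applied to each $P_w$, now gives the first bound in (5). For the second, treat $r\le\eta$ by monotonicity and $\mathbb E[i_{\boldsymbol\theta}(\eta)+F_0^W(\eta)]\le\eta B$. ∎

*3) The information in one more measurement:* When $v(P)$ is small, (3) is nearly an equality for most $r$.

*Lemma 3.3:* For each $\varepsilon'>0$, every prior of finite second moment, and every $k<M$,
$$\int_\eta^L\Delta_k(r)\,dr\le\varepsilon'+C_{\varepsilon'}\big(v(P)+N^{-1/2}\big)^{1/2}.$$

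**Proof** We drop the index $k$. Put $\lambda=(v(P)+N^{-1/2})^{1/2}$. Since $\Delta$ is bounded, we may assume $\lambda\le1$. Let $\boldsymbol\theta'$ be a posterior draw given $\mathcal D=\mathcal D_{k,r}$. Put
$$d=\|\boldsymbol\theta'-\boldsymbol\theta\|^2/N,\qquad \xi(r)=\mathbb E|d-2m(r)| .$$
Note that $\mathbb Ed=2m(r)$.

*Step 1: $d$ concentrates.* Put $r'=(1+\lambda)^2r$. Then
$$e^{r'}(\boldsymbol\theta')-e^r(\boldsymbol\theta')=\lambda e^r(\boldsymbol\theta')-\tfrac12r\lambda(1+\lambda)Nd .$$
Let $T=e^{r'}(\boldsymbol\theta')-e^r(\boldsymbol\theta')+N(\iota(r')-\iota(r))$. Averaging over $\boldsymbol\theta'$ shows that $\mathbb Ee^T=1$, so $\mathbb ET_+\le1$. By (4), $\mathbb E|e^r(\boldsymbol\theta')|\le\sqrt{2N}$. Consequently
$$\tfrac12r\lambda(1+\lambda)d\ \ge\ F(r')-F(r)-R\ \ge\ \tfrac12r\lambda(2+\lambda)m(r')-R,$$
where $R\ge0$ and $\mathbb ER\le3\lambda^2$. It follows that $d\ge(2-\lambda)m(r')-2R/(r\lambda)$, and hence
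$$\xi(r)=2\,\mathbb E(2m(r)-d)_+\le4\big(m(r)-m(r')\big)+C\lambda .$$
The function $m$ is bounded and nonincreasing, and $r'\le r+3L\lambda$. Integration gives $\int_\eta^L\xi\le C\lambda$.

Let $\mathbf x=\boldsymbol\theta-\mathbb E[\boldsymbol\theta|\mathcal D]$. Then
$$\|\mathbf x\|^2/N=\mathbb E[d|\boldsymbol\theta,\mathcal D]-\tfrac12\mathbb E[d|\mathcal D].$$
By Jensen's inequality, $\mathbb E\big|\|\mathbf x\|^2/N-m(r)\big|\le\frac32\xi(r)$.

*Step 2: the new measurement is nearly Gaussian.* Let $\mathbf h=\mathbf h_{k+1}$, and let $\nu$ be the conditional law of $\langle\mathbf h,\mathbf x\rangle$ given $(\mathbf h,\mathcal D)$. Put $a=m(r)/\delta$, which is bounded. The characteristic function of $\nu$ satisfies
$$\mathbb E|\hat\nu(u)-e^{-au^2/2}|^2=\mathbb Ee^{iu\langle\mathbf h,\boldsymbol\theta-\boldsymbol\theta'\rangle}-2e^{-au^2/2}\,\mathrm{Re}\,\mathbb Ee^{iu\langle\mathbf h,\mathbf x\rangle}+e^{-au^2}.$$
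For a fixed vector $\mathbf w$, Lindeberg's replacement gives
$$\big|\mathbb Ee^{i\langle\mathbf h,\mathbf w\rangle}-e^{-\|\mathbf w\|^2/(2M)}\big|\le CM^{-3/2}\sum_j|w_j|^3 .$$
By (4), the coordinates of $\boldsymbol\theta-\boldsymbol\theta'$ have bounded third moments. The same holds for $\mathbf x=\mathbb E[\boldsymbol\theta-\boldsymbol\theta'|\boldsymbol\theta,\mathcal D]$. With Step 1, we obtain
$$\mathbb E\,Q(\nu,a)\le C(\xi(r)+N^{-1/2}),\qquad Q(\nu,a):=\int|\hat\nu(u)-e^{-au^2/2}|^2e^{-u^2}du .$$

Let $\mathcal I(\nu)$ be the mutual information of the scalar channel with input law $\nu$ and noise $\mathcal N(0,\sigma^2)$. Then $N(F_{k+1}(r)-F_k(r))=\mathbb E\,\mathcal I(\nu)$.

If $Q(\nu_n,a_n)\to0$ and $a_n\to a$, then $\nu_n\to\mathcal N(0,a)$ weakly. Mutual information is nonnegative and weakly lower semicontinuous. By compactness of the range of $a$, we therefore have, for all $\nu$,
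$$\mathcal I(\nu)\ge\tfrac12\log(1+\gamma a)-\varepsilon'/L-C_{\varepsilon'}Q(\nu,a).$$
Take expectations and integrate over $r$. ∎

*4) The formula:*

*Theorem 3.4:* Assume $A_1$ and fix $B$, $\gamma>0$ and $\bar r\ge0$. Uniformly over all priors on $\mathbb R^N$ with $\mathbb E\|\boldsymbol\theta\|^2\le BN$,
$$F_M(\bar r)=\mathbb E\min_{s>0}\{i_{\boldsymbol\theta}(\bar r+s)+\psi(s)\}+o(1).$$
In particular,
$$\frac1NI(\boldsymbol\theta;\mathbf y|\mathbf H)=\mathbb E\min_{s>0}\{i_{\boldsymbol\theta}(s)+\psi(s)\}+o(1). \tag{7}$$

**Proof** Take $L=\bar r+\gamma+1$, and take $W$ from Lemma 3.2. We first work with one component $P_w$, of power $B_w$ per coordinate, and omit the superscript. Put $G=\min_s\{F_0(\bar r+s)+\psi(s)\}$.

For $m\ge0$,
$$\frac\delta2\log\Big(1+\frac{\gamma m}\delta\Big)=\min_{s>0}\Big\{\frac{sm}2+\psi(s)\Big\},$$
with minimizer $s(m)=(1/\gamma+m/\delta)^{-1}$. Hence
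$$F_{k+1}(r)+\frac{\Delta_k(r)}N\le F_k(r)+\frac{sF_k'(r)+\psi(s)}M, \tag{8}$$
with equality when $s=s(m_k(r))$. Let $r_M$ be uniform on $[\bar r+\eta,\bar r+2\eta]$.

*Upper bound.* Fix $s\le\gamma$ and put $r_k=r_{k+1}+s/M$. By (8) and concavity,
$$F_{k+1}(r_{k+1})\le F_k(r_k)+\frac{\psi(s)}M+\frac s{2M}\big(m_k(r_{k+1})-m_k(r_k)\big).$$
Since $m_k$ is monotone and at most $1/\eta$, the last term has mean at most $\gamma^2/(2M^2\eta^2)$. Sum over $k$ and use $0\le F_0'\le B_w/2$. This gives
$$F_M(\bar r)\le G+\eta B_w+C/N .$$

*Lower bound.* Now put $s_k=s(m_k(r_{k+1}))$ and $r_k=r_{k+1}+s_k/M$. All these points lie in $[\eta,L]$. Equality in (8) and concavity give
$$F_{k+1}(r_{k+1})\ge F_k(r_k)+\frac{\psi(s_k)}M-\frac{\Delta_k(r_{k+1})}N .$$
Sum over $k$, and let $\bar s$ be the average of the $s_k$. Convexity of $\psi$ yields
$$F_M(\bar r)+\eta B_w\ge F_M(r_M)\ge F_0(\bar r+\bar s)+\psi(\bar s)-\frac1N\sum_{k<M}\Delta_k(r_{k+1}).$$
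The function $r\mapsto s(m_k(r))$ is nondecreasing. Thus each map $r_{k+1}\mapsto r_k$ is increasing and does not shrink distances, so every $r_k$ has density at most $1/\eta$. Averaging over $r_M$ and using Lemma 3.3 gives
$$F_M(\bar r)\ge G-\eta B_w-\frac\delta\eta\Big(\varepsilon'+C_{\varepsilon'}\big(v(P_w)+N^{-1/2}\big)^{1/2}\Big).$$

Finally, average over $W$. We have $\mathbb EB_W\le B$. Conditioning on $W$ changes the mutual information by at most $\mathcal H(W)$. By (5), $\mathbb EG^W$ is within $C\varepsilon+\eta B+o(1)$ of the claimed expression. Let $N\to\infty$, then $\varepsilon\to0$, then $\varepsilon'\to0$, and last $\eta\to0$. ∎

### B. The mean square error

*Lemma 3.5:* For priors with $\mathbb E\|\boldsymbol\theta\|^2\le BN$, every subsequence has a further subsequence on which $i_{\boldsymbol\theta}$ converges in law, locally uniformly on $[0,\infty)$. Any limit $g$ is almost surely concave and nondecreasing, with $g(0)=0$ and $\mathbb Eg'(0+)\le B/2$.

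**Proof** Each $F_0^w$ is concave and $B_w/2$-Lipschitz. Since $\varepsilon$ and $\eta$ in (5) are arbitrary, the mean distance on $[0,L]$ from $i_{\boldsymbol\theta}$ to the concave functions tends to zero. For the same reason,
$$\limsup_N\mathbb E\sup_{s,s'\le L,\ |s-s'|\le t}|i_{\boldsymbol\theta}(s)-i_{\boldsymbol\theta}(s')|\le Bt/2 . \tag{9}$$
This gives tightness and concavity of the limits. The last claim follows from $\mathbb Eg(s)\le Bs/2$. ∎

The BMSE is a one-sided derivative at $r=0$, so Theorem 3.4 by itself only bounds it from below. For the upper bound, we show that extra rows can replace a weak side observation. The argument uses the change-of-measure technique of [21].

*Lemma 3.6:* Suppose the variables $\|\boldsymbol\theta\|^2/N$ are uniformly integrable. For $0<t<1$ and $M'=\lfloor tM\rfloor$,
$$\limsup_{r\downarrow0}\limsup_N\,[m_M(0)-m_{M'}(r)]\le0 .$$

**Proof** Let $\mathcal D=\mathcal D_{M',0}$. Let $\mathcal D^+$ consist of the other $n=M-M'$ rows and measurements. Write $\mathbf x(\mathcal D,\mathbf Y_r)=\mathbb E[\boldsymbol\theta|\mathcal D,\mathbf Y_r]$.

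Draw $\mathbf Y'$ independently from the conditional law of $\mathbf Y_r$ given $(\mathcal D,\mathcal D^+)$. Then $\mathbf x'=\mathbf x(\mathcal D,\mathbf Y')$ is a randomized estimator that uses no side observation. Put
$$\mathcal R=\frac1n\sum_{\mu>M'}(y_\mu-\langle\mathbf h_\mu,\mathbf x'\rangle)^2,\qquad q=\sigma^2+\frac{\|\boldsymbol\theta-\mathbf x'\|^2}M .$$
The triples $(\mathcal D,\mathcal D^+,\mathbf Y')$ and $(\mathcal D,\mathcal D^+,\mathbf Y_r)$ have the same law. Hence $\mathbb E\mathcal R=\sigma^2+Nm_{M'}(r)/M$, and
$$I(\mathbf Y';\mathcal D^+|\boldsymbol\theta,\mathcal D)\le I(\mathbf Y';\mathcal D^+,\boldsymbol\theta|\mathcal D)=I(\mathbf Y_r;\mathcal D^+|\mathcal D)\le I(\mathbf Y_r;\boldsymbol\theta)\le rBN/2 .$$

Consider the product law under which $\mathbf Y'$ and $\mathcal D^+$ are independent given $(\boldsymbol\theta,\mathcal D)$. Under this law, and given $(\boldsymbol\theta,\mathcal D,\mathbf Y')$, the squares in $\mathcal R$ are independent, with mean $q$ and second moment at most $Cq^2$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, for all $\lambda,\Lambda>0$ we have
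$$\mathbb E_{\rm prod}\exp\big(n\lambda\min(q,\Lambda)(1-\mathcal R/q)\big)\le e^{Cn\lambda^2\Lambda^2}.$$
The Donsker–Varadhan inequality now gives, under the true law,
$$\mathbb E\min(q,\Lambda)\le\mathbb E\mathcal R+C\lambda\Lambda^2+\frac{rBN}{2\lambda n}.$$
The variables $q$ are uniformly integrable in $N$ and $r$, because $\mathbf x'$ has the law of a conditional expectation of $\boldsymbol\theta$. Also $\mathbb Eq\ge\sigma^2+Nm_M(0)/M$. Take $\lambda=\sqrt r$, and let $N\to\infty$, $r\to0$ and $\Lambda\to\infty$ in this order. ∎

*Theorem 3.7:* Assume $A_1$, let $\|\boldsymbol\theta\|^2/N$ be uniformly integrable, and suppose $i_{\boldsymbol\theta}\to g$ as in Lemma 3.5. For all but countably many $\gamma$, the minimizer $s^*$ of $g+\psi$ is almost surely unique. At every such $\gamma$,
$$\frac{\mathrm{BMSE}}N\to2\,\mathbb Eg'(s^*)=\delta\,\mathbb E\Big[\frac1{s^*}-\sigma^2\Big]. \tag{10}$$
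The normalized error conditional on $\mathbf H$ converges in mean to the same limit.

**Proof** Let $s$ and $s'$ be minimizers at $\gamma<\gamma'$. Adding the two optimality inequalities gives $s\le s'$. For each $\gamma$, consider the open interval between the expected smallest and the expected largest minimizer. These intervals are disjoint, so only countably many are nonempty.

At any minimizer, optimality gives $g'_-\le-\psi'\le g'_+$, while concavity gives $g'_-\ge g'_+$. So $g$ is differentiable there, and
$$2g'(s^*)=\delta(1/s^*-\sigma^2). \tag{11}$$

Convexity of the divergence gives $i_{\boldsymbol\theta}(s)\le s(\|\boldsymbol\theta\|^2/N+B)$. By Theorem 3.4 and uniform integrability, $F_M(r)\to\mathbb EG(r)$, where $G(r)=\min_s\{g(r+s)+\psi(s)\}$.

If $s_r$ attains $G(r)$, then $G(r)-G(0)\ge rg'_+(s_r+r)$. By uniqueness, $s_r\to s^*$ as $r\to0$. Concavity of $F_M$ and Fatou's lemma yield
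$$\liminf_N m_M(0)\ge2(\mathbb EG)'(0+)\ge2\,\mathbb Eg'(s^*).$$

The first $M'=\lfloor tM\rfloor$ rows form a model with parameters $(t\delta,t\gamma)$. Let $s^t$ be its smallest minimizer. Use $s^t$ as a trial point in Theorem 3.4 at level $r$. By concavity,
$$\limsup_Nm_{M'}(r)\le\lim_N\frac{2(F_{M'}(r)-F_{M'}(0))}r\le2\,\mathbb Eg'(s^t).$$
Lemma 3.6 transfers this bound to $m_M(0)$. As $t\uparrow1$ we have $s^t\to s^*$, and $g'(s^t)\le g'(0+)$. Dominated convergence proves (10).

Finally, the normalized error conditional on $\mathbf H$ is at least $\frac2r\mathbb E[\iota_M(2r)-\iota_M(r)|\mathbf H]$. This quantity concentrates, by Lemma 3.1 and the independence of $\mathbf H$ and $\boldsymbol\theta$. Letting $r\to0$ shows that the conditional error is asymptotically at least the limit (10), in probability. It is nonnegative and its mean tends to that limit, so it converges in mean. ∎

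## IV. STATISTICAL EFFICIENCY WITHOUT THE ORACLE

We now assume $A_1$–$A_3$. Let $\mathrm{BMSE}^{\rm or}$ be the minimum error when $\mathcal S$ is also observed. Let $I_A(s)$ and $m_A(s)$ be the mutual information and the minimum mean square error of the scalar channel $\sqrt sA+Z$. The van Trees inequality and the estimator $y/\sqrt s$ give
$$(s+J)^{-1}\le m_A(s)\le s^{-1}. \tag{12}$$
Define the *oracle potential* and the *support profile* by
$$U(s)=\kappa I_A(s)+\psi(s)-\min_{s'>0}\{\kappa I_A(s')+\psi(s')\},\qquad \ell_{\mathcal S}(s)=\frac1N\mathbb E\Big[\log\frac1{\Pr(\mathcal S|\mathbf Y_s)}\,\Big|\,\mathcal S\Big].$$
The first does not involve the support prior. The second involves neither the dictionary nor $\sigma$.

### A. The exact price of an unknown support

*Lemma 4.1:* Locally uniformly in $s$, and in mean,
$$i_{\boldsymbol\theta}(s)=\ell_{\mathcal S}(0)-\ell_{\mathcal S}(s)+\kappa I_A(s)+o(1).$$
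Every subsequence has a further subsequence on which $\ell_{\mathcal S}$ converges in law, locally uniformly. Any limit $\ell$ is nonincreasing, with values in $[0,\log2]$.

**Proof** The chain rule gives
$$\mathbb E[i_{\boldsymbol\theta}(s)|\mathcal S]=\ell_{\mathcal S}(0)-\ell_{\mathcal S}(s)+|\mathcal S|I_A(s)/N .$$
Let $p_s$ be the density of $\mathbf Y_s=(Y_j)$. Up to a constant, $N\iota_0(s)=-\|\mathbf Z\|^2/2-\log p_s(\mathbf Y_s)$. Given $\mathcal S$, the $Y_j$ are independent. Writing $\mathbf Y_{-j}$ for the other coordinates, Efron–Stein gives
$$\mathbb E\,\mathrm{Var}(\log p_s(\mathbf Y_s)|\mathcal S)\le\sum_j\mathbb E\log^2p_s(Y_j|\mathbf Y_{-j}).$$
These terms are uniformly bounded. Indeed, the conditional density is at most one. For the Cauchy density $c$, we also have $\mathbb E[c(Y_j)/p_s(Y_j|\mathbf Y_{-j})]\le1$, and $\mathbb E\log^2c(Y_j)$ is bounded. Hence $i_{\boldsymbol\theta}(s)-\mathbb E[i_{\boldsymbol\theta}(s)|\mathcal S]\to0$ in mean. By (9), the convergence is locally uniform.

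Since there are at most $2^N$ supports, $\Pr(\ell_{\mathcal S}(0)>\log2+t)\le e^{-Nt}$. Together with Lemma 3.5, this gives tightness and the stated range. Finally, $\ell_{\mathcal S}(0)-\ell_{\mathcal S}(s)$ is a normalized divergence, so it is nondecreasing in $s$. ∎

*Theorem 4.2:* Assume $A_1$–$A_3$ and $\ell_{\mathcal S}\to\ell$ as in Lemma 4.1. For every $\gamma>0$,
$$\frac1N\mathcal H(\mathcal S|\mathbf y,\mathbf H)\to\mathcal E(\gamma):=\mathbb E\max_{s>0}\{\ell(s)-U(s)\}. \tag{13}$$
Outside a countable set of $\gamma$, the maximizer $s^*$ is almost surely unique and $U$ has a unique minimizer $s^\circ$. For these $\gamma$, we have $s^*\le s^\circ$ and
$$\frac{\mathrm{BMSE}^{\rm or}}K\to\rho\Big(\frac1{s^\circ}-\sigma^2\Big),\qquad \frac{\mathrm{BMSE}-\mathrm{BMSE}^{\rm or}}K\to\rho\,\mathbb E\Big[\frac1{s^*}-\frac1{s^\circ}\Big]. \tag{14}$$

**Proof** Theorems 3.4 and 3.7 apply with $g=\ell(0)-\ell+\kappa I_A$.

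They also apply, with $g=\kappa I_A$, to every deterministic sequence of supports of density tending to $\kappa$. The normalized oracle quantities are bounded, so their limits persist after averaging over $\mathcal S$. This proves (14).

Equation (13) follows from
$$\mathcal H(\mathcal S|\mathbf y,\mathbf H)=\mathcal H(\mathcal S)-I(\boldsymbol\theta;\mathbf y|\mathbf H)+I(\boldsymbol\theta;\mathbf y|\mathbf H,\mathcal S)$$
and $\mathcal H(\mathcal S)/N\to\mathbb E\ell(0)$. Since $\ell$ is nonincreasing, no $s>s^\circ$ maximizes $\ell-U$. ∎

### B. When the oracle is reached

Let $\widetilde{\mathbf X}_\epsilon$ be obtained by flipping each $X_j$ independently with probability $\epsilon$. Call the support prior *error-correcting* if
$$\mathcal H(\mathcal S|\widetilde{\mathbf X}_\epsilon)=o(N)\quad\text{for some }\epsilon\in(0,1/2).$$
This holds whenever $\mathcal S$ can be decoded with $o(N)$ expected errors. Conversely, it implies such decoding at every smaller flip probability $\epsilon'$. To see this, note that $\widetilde{\mathbf X}_\epsilon$ can be simulated from $\widetilde{\mathbf X}_{\epsilon'}$ with a fixed fraction of its bits erased at random. The unerased bits confine $\mathcal S$, with probability tending to one, to a list of size $e^{o(N)}$. By Hoeffding's inequality, the member of the list that best matches the erased bits has $o(N)$ errors.

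By (13), $\mathcal E$ is nonincreasing. It vanishes exactly when, almost surely, $\ell\le U$ on $(0,\infty)$. Define
$$\gamma_c=\inf\{\gamma>0:\ \ell\le U\text{ almost surely}\}\in[0,\infty].$$

*Theorem 4.3:* Under the assumptions of Theorem 4.2, the following hold.

$\mathcal P_1$. Outside the countable set of that theorem, $(\mathrm{BMSE}-\mathrm{BMSE}^{\rm or})/K\to0$ if and only if $\mathcal E(\gamma)=0$. Thus the limit is zero for $\gamma>\gamma_c$ and positive for $\gamma<\gamma_c$.

$\mathcal P_2$. If $\rho>1$, then $\gamma_c<\infty$ if and only if the support prior is error-correcting.

**Proof** $\mathcal P_1$. If $\ell\le U$, then $\ell(s^\circ)=0$ and $s^\circ$ maximizes $\ell-U$. So the price in (14) is zero.

Conversely, suppose the price is zero. Then $s^*=s^\circ$ almost surely. By (11), $\mathbb Eg$ is differentiable at $s^\circ$, with derivative $\kappa m_A(s^\circ)/2$. The concave functions $F_0$ converge to $\mathbb Eg$, so $m_0(s^\circ)\to\kappa m_A(s^\circ)$.

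Put $\mu_s(y)=\mathbb E[A|\sqrt sA+Z=y]$. The law of total variance gives
$$m_0(s)=\frac{\mathbb E|\mathcal S|}Nm_A(s)+\frac1N\sum_j\mathbb E\big[\mu_s(Y_j)^2\,\mathrm{Var}(X_j|\mathbf Y_s)\big]. \tag{15}$$
So the last term vanishes at $s^\circ$ in the limit. The function $\mu_s$ is odd and strictly increasing, and each $Y_j$ has density at most one. Therefore $N^{-1}\sum_j\mathbb E\,\mathrm{Var}(X_j|\mathbf Y_{s^\circ})\to0$, which implies $\mathcal H(\mathcal S|\mathbf Y_{s^\circ})=o(N)$. Hence $\ell(s^\circ)=0$ almost surely, and $\mathcal E(\gamma)=0$.

$\mathcal P_2$. Suppose the prior is error-correcting at level $\epsilon$. The test $|Y_j|>s^{1/4}$ has both error probabilities below $\epsilon$ for some large $s=s_1$. Further randomization turns its output into $\widetilde{\mathbf X}_\epsilon$. Thus $\ell=0$ on $[s_1,\infty)$. For $s\le s_1$,
$$U(s)\ge\frac\delta2\Big(\log\frac\gamma{s_1}-1\Big)-\frac\kappa2\log(1+\gamma\,\mathbb EA^2).$$
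Since $\delta>\kappa$, this exceeds $\log2$ for large $\gamma$. So $\gamma_c<\infty$.

Conversely, if $\gamma_c<\infty$, then $\mathcal H(\mathcal S|\mathbf Y_s)=o(N)$ for some $s$. We show that a binary symmetric channel is more capable, in the sense of [22], than the channel $X_j\to Y_j$.

For an input equal to one with probability $\pi$, let $\mathcal J_\epsilon(\pi)$ and $\mathcal J(\pi)$ be the mutual informations of these two channels. Let $h_2$ be the binary entropy. Both divergences between the two conditional laws of $Y_j$ are at most $D=s\,\mathbb EA^2/2$. Hence $\mathcal J(\pi)\le D\min(\pi,1-\pi)$.

Choose $\pi_0<1/2$ with $h_2(\pi_0)>D\pi_0$. On $[\pi_0,1-\pi_0]$, the continuous function $\mathcal J$ is strictly below $h_2$. Also $\mathcal J_\epsilon\to h_2$ uniformly as $\epsilon\to0$. So for small $\epsilon$ we have $\mathcal J_\epsilon\ge\mathcal J$ on that interval, and $\mathcal J_\epsilon(\pi_0)\ge D\pi_0$. Concavity and symmetry of $\mathcal J_\epsilon$ extend $\mathcal J_\epsilon\ge\mathcal J$ to $[0,1]$.

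Now replace $Y_j$ by $\widetilde X_j$ one coordinate at a time. Apply the scalar inequality conditionally on the other outputs. This gives $I(\mathcal S;\widetilde{\mathbf X}_\epsilon)\ge I(\mathcal S;\mathbf Y_s)$, so the prior is error-correcting. ∎

*Corollary 4.4:* Under the same assumptions and outside the same countable set, $\mathrm{BMSE}/K\to\mathcal C(\sigma)$ if and only if $\beta=2$ and $\mathcal E(\gamma)=0$. Otherwise the limit is strictly larger.

**Proof** By (11), the oracle limit $c^\circ$ satisfies $c^\circ=m_A(s^\circ)$ and $1/s^\circ=\sigma^2+c^\circ/\rho$. Write (2) as $\mathcal C=T(\mathcal C)$, where $T$ is concave and $T(0)>0$. By (12), $c^\circ\ge T(c^\circ)$, so $c^\circ\ge\mathcal C$. Equality in the van Trees inequality holds exactly when $p'/p$ is affine, that is, when $\beta=2$. Now apply $\mathcal P_1$. ∎

### C. The high SNR regime

Let $\varphi$ be the standard Gaussian density and $q_s$ the density of $\sqrt sA+Z$. Consider one coordinate that is active with probability $\pi$. As in (15), its minimum error is $\pi m_A(s)+E_\pi(s)$, where
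$$E_\pi(s)=\int\mu_s^2\,\frac{\pi q_s\,(1-\pi)\varphi}{\pi q_s+(1-\pi)\varphi}\,dy .$$
Note that $E_\pi/\pi$ is nonincreasing in $\pi$.

*Lemma 4.5:* For fixed $\pi\in(0,1)$, as $s\to\infty$,
$$E_\pi(s)\sim\pi\,\omega(s),\qquad \omega(s):=\tfrac23\,p(0)\Big(\frac{\log s}s\Big)^{3/2}.$$

**Proof** We have $\sqrt s\,\mu_s(y)=y+q_s'(y)/q_s(y)$. The density $q_s$ is symmetric and unimodal, and $\mu_s(y)$ has the sign of $y$. Thus $|\mu_s(y)|\le|y|/\sqrt s$. Also $q_s\le p(0)/\sqrt s$. The integrand is therefore at most
$$\frac{y^2}s\min\Big(\frac{\pi p(0)}{\sqrt s},\varphi(y)\Big).$$
Splitting the integral at $|y|=\sqrt{\log s}$ gives the upper bound $\pi\omega(s)+O(s^{-3/2}\sqrt{\log s})$.

Fix $c<1$. Uniformly for $|y|\le c\sqrt{\log s}$, boundedness and continuity of $p$ give $\sqrt s\,q_s(y)\to p(0)$ and $\sqrt s\,\mu_s(y)-y\to0$. On the same range, $q_s(y)/\varphi(y)\to0$. This range contributes $(c^3+o(1))\pi\omega(s)$. Let $c\uparrow1$. ∎

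Let $\pi_j(\epsilon)$ be the conditional probability that $j\in\mathcal S$, given the other indicators after each is erased independently with probability $\epsilon$. Call the prior *locally uncertain* if there is a $\bar\pi\in(0,1)$ such that, for every $\epsilon\in(0,1)$,
$$\frac1N\sum_j\Pr(\pi_j(\epsilon)>\bar\pi)\to0 .$$

*Theorem 4.6:* Assume $A_1$–$A_3$ and $\rho>1$, and put
$$\Pi(\sigma)=\frac23\,p(0)\Big(\frac\rho{\rho-1}\Big)^{5/2}\sigma^3\Big(\log\frac1{\sigma^2}\Big)^{3/2}.$$
As $\sigma\to0$, with an $o(1)$ term that does not depend on the support prior,
$$\limsup_N\frac{\mathrm{BMSE}}K\le\mathcal C(\sigma)+(1+o(1))\Pi(\sigma).$$
For every locally uncertain prior, we also have
$$\liminf_N\frac{\mathrm{BMSE}}K\ge\mathcal C(\sigma)+(1-o(1))\Pi(\sigma).$$

**Proof** We prove the bounds along any subsequence from Lemma 4.1, at non-exceptional $\gamma$, with error terms independent of the subsequence. This suffices, because the BMSE is monotone in $\sigma$ and $\mathcal C$ and $\Pi$ are continuous.

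Put $\tau^2=\sigma^2\rho/(\rho-1)$. Equation (2) gives $\mathcal C(\sigma)=\tau^2+O(\sigma^4)$. Put $V(s)=2g'_+(s)-\kappa/s$.

*Step 1: almost sure bounds.* We claim that
$$-\kappa J/s^2\le V(s)\le E_\kappa(s)\quad\text{for all }s>0. \tag{16}$$
The lower bound follows from (12) and the monotonicity of $\ell$.

For the upper bound, apply to each coordinate the scalar Bayes estimator for activity probability $\kappa$. Let $R_s(x)$ be its risk at input $x$. This estimator is available on each component of Lemma 3.2, so for $s_1<s_2$,
$$F_0^W(s_2)-F_0^W(s_1)\le\frac12\,\mathbb E\Big[\frac1N\sum_j\int_{s_1}^{s_2}R_s(\theta_j)\,ds\,\Big|\,W\Big].$$
By the law of large numbers, the average inside converges in mean to $\int_{s_1}^{s_2}(\kappa m_A+E_\kappa)$. By (5), almost surely, $g(s_2)-g(s_1)$ is at most half this integral for all rational $s_1<s_2$. With (12), this proves (16).

*Step 2: location of $s^*$.* Compare $s^*$ with $\gamma$ and use (12):
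$$\frac\delta2\Big(\log\frac\gamma{s^*}-1\Big)\le\psi(s^*)\le g(\gamma)-g(s^*)\le\log2+\frac\kappa2\log\frac\gamma{s^*}.$$
Since $\delta>\kappa$, we get $s^*\in[c\gamma,\gamma]$ with $c=c(\delta,\kappa)>0$. Equations (10) and (11) become
$$\frac1{s^*}=\tau^2+\frac{V(s^*)}{\delta-\kappa},\qquad \lim_N\frac{\mathrm{BMSE}}K=\tau^2+\frac\rho{\rho-1}\,\frac{\mathbb EV(s^*)}\kappa . \tag{17}$$
Put $\bar E=\kappa\,\omega(\tau^{-2})$. By (16) and Lemma 4.5, $s^*$ lies in the deterministic interval
$$\mathcal T=\{s:\ |1/s-\tau^2|\le C\bar E\},$$
where $C$ does not depend on $\sigma$. On $\mathcal T$ we have $s\tau^2\to1$, and so $V\le(1+o(1))\bar E$. Since $\frac\rho{\rho-1}\bar E/\kappa\sim\Pi(\sigma)$, the upper bound follows from (17).

*Step 3: the lower bound.* Fix $s$ and put $\epsilon=\int\min(\varphi,q_s)>0$. The channel $X_j\to Y_j$ can be simulated from an erasure channel with erasure probability $\epsilon$. When estimating $\theta_j$, replacing $\mathbf Y_{-j}$ by the partly erased indicators can therefore only help. Hence
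$$m_0(s)\ge\frac{\mathbb E|\mathcal S|}Nm_A(s)+\frac1N\sum_j\mathbb E\,E_{\pi_j(\epsilon)}(s).$$
Local uncertainty and the monotonicity of $E_\pi/\pi$ give
$$\liminf_Nm_0(s)\ge\kappa m_A(s)+\kappa E_{\bar\pi}(s)/\bar\pi .$$
Integrate in $s$, use $F_0\to\mathbb Eg$, and take right derivatives. This gives $\mathbb EV(s)\ge(1-o(1))\bar E$ uniformly on $\mathcal T$. Combined with the almost sure upper bound, it gives $\mathbb E|V(s)-\bar E|=o(\bar E)$ uniformly on $\mathcal T$.

It remains to pass to the random point $s^*$. Divide $\mathcal T$ into $n$ cells of equal length in $1/s$. By concavity of $g$, $V(s^*)$ is at least the value of $V$ at the larger endpoint of its cell, minus $C\bar E/n$. Thus
$$\mathbb EV(s^*)\ge\bar E-n\,o(\bar E)-C\bar E/n .$$
Let $\sigma\to0$ and then $n\to\infty$, and use (17). ∎

## V. APPLICATION TO CS OF FINITE-RATE-OF-INNOVATION SIGNALS

Consider a stream of weighted Dirac pulses whose delays lie on the sampling grid. After sinc filtering, sampling and compression by $\boldsymbol\Psi$, it obeys (1); see [1, Section V]. The support prior describes the pulse positions. We assume $A_1$–$A_3$ and $\rho>1$. The four priors below have the same asymptotic oracle BCRB.

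- *Uniform positions.* Let $\mathcal S$ be uniform among the sets of size $\lfloor\kappa N\rfloor$. For each $\epsilon>0$, $\pi_j(\epsilon)\to\kappa$ in probability, so the prior is locally uncertain. The excess over the BCRB is $(1+o(1))\Pi(\sigma)$, even though the cardinality is known exactly.

- *Bursty positions.* Let $(X_j)$ be stationary and ergodic. By the Shannon–McMillan–Breiman theorem for densities [23] and Lemma 3.1, $g$ is deterministic and equals the mutual information rate of the denoising channel. Then (7) and (10) are the replica formulas for this process. For a Markov chain with positive transition probabilities, the probability of a pulse given all other positions is bounded away from one. Its memory therefore changes neither the leading term $\tau^2$ nor the next term $\Pi(\sigma)$.

- *Coded positions.* Suppose any two possible supports differ in at least $cN$ places, with $c>0$. Minimum-distance decoding succeeds for $\epsilon<c/2$, so every prior on this family is error-correcting. Hence $\gamma_c<\infty$. With Gaussian amplitudes, the BCRB is asymptotically attained without an oracle at every non-exceptional $\gamma>\gamma_c$. This holds although a positive fraction of the pulses is weaker than the noise.

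- *A mixture.* With probability $1/2$, use a fixed support of size $\lfloor\kappa N\rfloor$. Otherwise use i.i.d. positions of density $\kappa$. By the argument for (6), $g$ takes two values, with derivatives $\kappa m_A/2$ and $(\kappa m_A+E_\kappa)/2$. Since $E_\kappa>0$, (11) shows that they have no common minimizer. Therefore $\mathbb E\min(g+\psi)<\min(\mathbb Eg+\psi)$, and the order of operations in (7) cannot be reversed.

## VI. CONCLUSION

For measurement matrices satisfying $A_1$, the mutual information of noisy CS is determined by a denoising problem, for every joint prior of bounded power. Under uniform integrability, so is the BMSE, along convergent subsequences and outside countably many noise levels.

In the random-support model with $\rho>1$, this reduction determines when the oracle benchmark is reached. A finite SNR suffices exactly for error-correcting support priors. For all support priors, the high-SNR excess over the BCRB is at most $(1+o(1))\Pi(\sigma)$, and locally uncertain priors attain this value. Evaluating the denoising profile of a particular prior, and computing the optimal estimator efficiently, remain separate problems.
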